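# Online Logistic Regression with Limited Memory of the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

Online logistic regression is the basic model of sequential probability forecasting. Over $T$ rounds in dimension $d$, against comparators of norm at most $B$, the optimal regret has order $d\log(BT)$. The known methods that attain it keep every past example, and the known methods with small memory pay a factor at least linear in $B$. Whether small memory is compatible with the optimal regret has remained open.

In this work, we show that it is not, and we determine the trade-off. Once the memory of $M$ bits exceeds a fixed polynomial in $d\log(dBT)$, and under mild conditions on $B$ and $T$, the minimax expected regret is
$$\Theta\Big(d\log(BT)+\frac{d\,\log B\,\log T}{\log M}\Big).$$
The upper bound adapts an idea from continual federated learning: past objectives are replaced by Taylor approximations and a weighted core set, with weights that balance information loss against variance. The lower bound holds for all randomized, improper learners.

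## 1 Introduction

Logistic regression is a standard way to assign probabilities to binary labels, and it is often run on streams too long to be stored. Its statistical limits are well understood. Exponential weights has regret $O(d\log(BT))$ on every sequence (Kakade and Ng, 2004; Foster et al., 2018). The logarithmic dependence on $B$ matters because nearly separable data call for comparators of very large norm.

However, exponential weights evaluates all past losses in every round. Methods that summarize the past by a quadratic function keep only $O(d^2)$ numbers, but their best known regret is $O(dB\log(BT))$ (Jézéquel et al., 2020). Foster et al. (2018) left open whether their guarantee can be had at a practical cost, and Di Gennaro et al. (2026) take up the question again. We settle it for memory.

The difficulty comes from examples that the learner classifies correctly with high confidence. Each of them has almost no slope or curvature near the current estimate. Together, they determine which distant parameters are still plausible, and a compact summary cannot record this.

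Our starting point is the Continual Federated Learning (CFL) framework of Guo, Lin and Tang (2021). There, past objectives are replaced by approximations such as Taylor expansions or core sets. The approximation error is called *information loss*, and the weight of each round is chosen to balance this loss against variance. In their bounds, information loss leaves a bias that does not vanish. A logarithmic regret bound cannot absorb such a bias, so we combine the two approximations. We keep an affine part of every loss, and we keep the remainder with a small probability and a large weight. Information loss then enters only as variance.

The contributions are as follows.

- We give an $M$-bit learner with expected regret $O(d\log(BT)+d\log B\log T/\log M)$. With memory polynomial in $d\log(dBT)$, this improves the dependence on $B$ of earlier small-memory methods exponentially.
- We prove a matching lower bound. To our knowledge, it is the first result showing that limited memory increases the order of the regret in online logistic regression.
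- We deduce that, above the polynomial threshold, the regret $O(d\log(BT))$ is attainable exactly when $M\ge\min\{B,T\}^{\Omega(1)}$.

The results concern the memory carried between rounds. We do not bound running time.

## 2 Related Work

### 2.1 Online Logistic Regression

Online Newton Step has regret $O(de^B\log T)$ (Hazan et al., 2007), and proper learners cannot combine logarithmic regret with polynomial dependence on $B$ (Hazan et al., 2014). Improper learners based on Vovk's (1998) aggregating algorithm avoid this obstacle (Kakade and Ng, 2004; Foster et al., 2018). Di Gennaro et al. (2026) give a faster implementation, which still uses the whole history. Jézéquel et al. (2020) and Agarwal et al. (2022) use quadratic surrogates and pay a factor $B$. The lower bounds of Foster et al. (2018) and Shamir (2020) do not involve memory.

### 2.2 Approximating Past Objectives

Besides CFL, our algorithm draws on several known techniques. Subsampling the remainder of a Taylor expansion is used in Markov chain Monte Carlo (Bardenet et al., 2017). Keeping an example with probability tied to the current uncertainty is the principle of online row sampling (Cohen et al., 2016). Aggregation at several scales appears in Gaillard and Gerchinovitz (2015). Restarts paid for by negative regret come from portfolio selection (Luo et al., 2018; Zimmert et al., 2022).

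For portfolio selection, the optimal regret was recently attained with memory independent of $T$ (arXiv:2612.38058). Our lower bound rules out the analogous statement for logistic regression with memory polylogarithmic in $B$ and $T$.

### 2.3 Memory Lower Bounds

Memory lower bounds are known for prediction with expert advice (Srinivas et al., 2022) and for continual PAC learning (Chen et al., 2022). The closest construction to ours is that of Munteanu et al. (2018). They use points on a circle and the indexing problem to exclude small-space relative approximations of the logistic objective. We use the same ingredients, hide the decisive example at a random time, and repeat the construction at nested scales.

## 3 Limited-Memory Learning Framework

### 3.1 Formulation

#### 3.1.1 Conventional Formulation

Logarithms are natural. For $y\in\{\pm1\}$, let $s_y(z)=1/(1+e^{-yz})$ and $\ell_y=-\log s_y$. Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. Throughout, $B\ge2$ and $T\ge3$.

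In round $t$, the learner sees $x_t$ with $\|x_t\|\le1$, announces a distribution $q_t$ on $\{\pm1\}$, and then sees $y_t$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T-\log q_t(y_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_{y_t}(\langle x_t,\theta\rangle).$$

#### 3.1.2 Limited-Memory Formulation

An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. Its prediction is a function of the state and $x_t$. Its next state is a function of the state and $(x_t,y_t)$. Both functions may also depend on $d,B,T,t$ and on randomness that is independent of the data.

We write $\mathcal R(d,B,T,M)$ for the infimum, over $M$-bit learners, of the supremum of $\mathbb E[\mathrm{Reg}]$ over fixed sequences.

### 3.2 Approximation of Past Losses

The learner stores a vector $v$ and a core set $\mathcal C$ of examples with positive integer weights. These represent the convex objective
$$F(\theta)=\langle v,\theta\rangle+\sum_{(x,y,k)\in\mathcal C}k\,\ell_y(\langle x,\theta\rangle).$$
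Additive constants in $F$ do not affect the algorithm and are not stored.

**Definition 3.1 (Information loss).** If $\lambda$ is affine and $\lambda\le\ell_y$, the information loss of $\lambda$ is the convex function $D=\ell_y-\lambda\ge0$.

Guo et al. (2021) measure information loss on gradients, but function values are more convenient here. Given $p\in(0,1]$ and $\xi\sim\mathrm{Bernoulli}(p)$, we replace the loss of a round by
$$f(\theta)=\lambda(z)+\frac{\xi}{p}D(z),\qquad z=\langle x,\theta\rangle.\tag{1}$$
This function is convex, and its mean is $\ell_y(z)$. Adding it to $F$ changes $v$, and it adds an example of weight $1/p$ to $\mathcal C$ only if $\xi=1$.

### 3.3 Two-Scale Weighting Model

Set
$$P=M^{1/3},\qquad \eta=\min\Big\{\frac12,\frac{\log P}{2\log T}\Big\},\qquad R=2d\log(4T)+\frac d\eta\log(2B+2),$$
$$J=\frac{3200\,dR}{\eta},\qquad\gamma=10^{-5}J^{-2},\qquad m=\lceil4P^2R\rceil .$$

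Normalize Lebesgue measure so that the unit ball has measure one. For $u\in\mathbb R^d$, let $\Theta_u=\{\theta\in\Theta:\|\theta-u\|\le1\}$, and define
$$Z_F(u)=\int_{\Theta_u}e^{-F(\theta)/2}\,d\theta,\qquad 
\Phi(F)=-\frac1\eta\log\Big[(B+1)^{-d}\int Z_F(u)^{2\eta}\,du\Big].$$
Let $\rho_F$ be the probability density on $\{(u,\theta):Z_F(u)>0,\ \theta\in\Theta_u\}$ proportional to
$$e^{-F(\theta)/2}\,Z_F(u)^{2\eta-1}.$$
Thus parameters within a unit ball are weighted at rate $1/2$, while the balls are weighted at the slower rate $\eta$. The slow rate lets the learner recover after a confident prediction turns out wrong. We pay for it only on the $d\log B$ nats that identify the ball.

Fix a minimizer $\hat\theta$ of $F$ on $\Theta$. For a feature $x\neq0$, put $\hat z=\langle x,\hat\theta\rangle$ and
$$w=\max\{|\langle x,\theta-\hat\theta\rangle|:\theta\in\Theta,\ F(\theta)\le F(\hat\theta)+1\},\qquad W=8Rw .$$
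Within a round, $\mathbb E$ and $\Pr$ refer to $\rho_F$, and $z=\langle x,\theta\rangle$.

To *round* a vector, move each coordinate toward zero to a multiple of $1/\lceil dBT\rceil$. This does not increase its norm and moves it by at most $1/(BT)$.

**Algorithm 1 (Two-scale weights with approximated losses).** Start with $F=0$. In each round:

1. Receive $x$ and round it. If $x=0$, predict $1/2$ and skip the remaining steps.
2. Call the round *lopsided* if $W>1/10$ and some label $y^\circ$ has $\mathbb E\,s_{y^\circ}(z)\le\gamma/P$. Otherwise call it *ordinary*.
3. In an ordinary round, let $b_y=(\mathbb E\sqrt{s_y(z)})^2$ and $\Delta=-\log(b_++b_-)$. Predict $q(y)=b_y/(b_++b_-)$. After seeing $y$, let $\lambda$ be the tangent of $\ell_y$ at $\hat z$, and let $p^*=\min\{1,P^2\Delta\}$.
4. In a lopsided round, choose $\kappa\in(0,1)$ with $\mathbb E\min\{s_{y^\circ}(z),\kappa\}=\kappa/P$. Predict $q(y^\circ)=\max\{(1-\gamma)\kappa/P,\ 1/T\}$. After seeing $y$, let $\lambda=0$. Let $p^*=1$ if $y=y^\circ$, and $p^*=\kappa/\gamma$ otherwise.
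5. Let $p=1/\min\{T,\lfloor1/p^*\rfloor\}$. Draw $\xi$, add (1) to $F$, and round $v$.
6. If $|\mathcal C|=m$, reset $v=0$ and $\mathcal C=\emptyset$.

Step 4 is well defined. The map $\kappa\mapsto\mathbb E\min\{s_{y^\circ}/\kappa,1\}$ is continuous, tends to $1$ as $\kappa\to0$, and is below $1/P$ at $\kappa=1$. Moreover $\kappa/P\le\mathbb E s_{y^\circ}\le\gamma/P$, so $\kappa\le\gamma$.

### 3.4 Assumptions

Let $\mathcal L=d\log(dBT)$, and let $C_0$ be a sufficiently large absolute constant.

**Assumption 1 (Polynomial memory).** $M\ge\mathcal L^{C_0}$.

**Assumption 2 (Nondegenerate regime).** $d\ge3$, $B\ge d$, $T\ge C_0(d\log B)^2$, and $M\ge\log T$.

The upper bound uses only Assumption 1, and the lower bound uses only Assumption 2.

## 4 Theoretical Results

Table 1 compares the guarantees. Proofs are in Appendices B and C.

| Method | Regret | Memory |
|---|---|---|
| Hazan et al. (2007) | $O(de^B\log T)$ | $O(d^2)$ numbers |
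| Jézéquel et al. (2020) | $O(dB\log(BT))$ | $O(d^2)$ numbers |
| Foster et al. (2018); Di Gennaro et al. (2026) | $O(d\log(BT))$ | $T$ examples |
| Theorems 4.1 and 4.3 | $\Theta\big(d\log(BT)+\frac{d\log B\log T}{\log M}\big)$ | $M$ bits |

*Table 1: Regret and memory in online logistic regression.*

### 4.1 Regret of the Approximated Method

**Theorem 4.1 (Upper bound).** Under Assumption 1, Algorithm 1 is an $M$-bit learner. On every fixed sequence,
$$\mathbb E[\mathrm{Reg}]\le2d\log(4T)+d\log(2B+2)\max\Big\{2,\frac{6\log T}{\log M}\Big\}+7 .$$

**Remark 4.2.** If $B$ is at most a polynomial in $d\log T$, this is the optimal $O(d\log(BT))$, with memory polynomial in $d\log T$. The bound for quadratic surrogates is larger by a factor $B$.

### 4.2 Regret of Arbitrary Limited-Memory Methods

**Theorem 4.3 (Lower bound).** Under Assumption 2, for an absolute constant $c>0$,
$$\mathcal R(d,B,T,M)\ge c\Big(d\log(BT)+\frac{d\log B\log T}{\log M}\Big).$$

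**Remark 4.4.** The construction behind the second term uses at most $2dB$ distinct feature vectors. One of its examples can therefore be stored exactly in $O(\log(dB))$ bits. A replay buffer of real-valued examples does not escape the bound.

### 4.3 Discussion: The Memory Needed for Optimal Regret

**Corollary 4.5.** Suppose that both assumptions hold. Then
$$\mathcal R(d,B,T,M)=\Theta\Big(d\log(BT)\Big[1+\frac{\log\min\{B,T\}}{\log M}\Big]\Big).$$
In particular, for $A\ge1$, regret $A\,d\log(BT)$ requires $M\ge\min\{B,T\}^{\Omega(1/A)}$. Conversely, $M\ge\min\{B,T\}^{1/A}$ suffices for regret $O(A\,d\log(BT))$.

*Proof.* The ratio $\log B\log T/\log(BT)$ lies between $\frac12\log\min\{B,T\}$ and $\log\min\{B,T\}$. Apply Theorems 4.1 and 4.3. ∎

**Example 1.** Fix $d\ge3$ and let $B=T\to\infty$. Memory $T^{0.01}$ gives regret $\Theta(\log T)$. Memory $(\log T)^{C}$, for any sufficiently large constant $C$, gives regret $\Theta(\log^2T/\log\log T)$.

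## 5 Conclusion and Future Work

We have determined, up to constant factors, how the minimax regret of online logistic regression depends on memory above a polynomial threshold. Affine approximations together with a weighted core set attain it throughout this range.

Three questions remain. The exponent $C_0$ from our proof is large, and the trade-off near $M=d^2$ is unknown. Our upper bound holds in expectation on fixed sequences and does not cover adaptive adversaries. Finally, Algorithm 1 evaluates integrals exactly, and we have not analyzed a fast implementation.

## Appendix A: Techniques

**Lemma A.1 (Range of the potential).** We have $\Phi(0)\ge0$. For $\theta^*\in\Theta$ and $\delta\in(0,1]$, there is a distribution $Q$ on $\Theta$, supported within distance $\delta/2$ of $\theta^*$, such that every continuous $F$ satisfies
$$\Phi(F)\le\mathbb E_QF+2d\log(4/\delta)+\frac d\eta\log(2B+2).$$

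*Proof.* The function $Z_0$ is at most one and vanishes outside the ball of radius $B+1$, so $\Phi(0)\ge0$.

Let $Q$ be uniform on $(1-\frac{\delta}{4B})\theta^*+\frac{\delta}{4B}\Theta$. This is a ball of radius $\delta/4$ inside $\Theta$, within distance $\delta/2$ of $\theta^*$. It lies in $\Theta_u$ whenever $\|u-\theta^*\|\le1/2$. For such $u$, Jensen's inequality gives $Z_F(u)\ge(\delta/4)^de^{-\mathbb E_QF/2}$. These $u$ form a set of measure $2^{-d}$, and the bound follows. ∎

The density $\rho_F$ need not be log-concave. The next lemma shows that $z$ nevertheless has a single scale, up to the factor $J$.

**Lemma A.2 (Scale of the prediction).** Let $F$ be convex and $2T^2$-Lipschitz, and let $x\ne0$. Then
$$\mathbb E\,e^{|z-\hat z|/W}\le2,\qquad\Pr\big[|z-a|\ge W/J\big]\ge\tfrac13\quad\text{for every }a\in\mathbb R .$$

*Proof.* Subtract a constant so that $F(\hat\theta)=0$. Write $Z=Z_F$, so that $Z\le1$.

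*Tail bound.* Lemma A.1 with $\theta^*=\hat\theta$ and $\delta=T^{-2}$ gives
$$\Phi(F)\le1+2d\log(4T^2)+\frac d\eta\log(2B+2)\le2R .$$
Since $\Theta_u$ has measure at most one, Hölder's inequality gives $\int_{\Theta_u}e^{-(1-\eta)F/2}\le Z(u)^{1-\eta}$. Hence
$$\mathbb E\,e^{\eta F/2}\le\frac{\int Z^\eta}{\int Z^{2\eta}}\le\frac{(B+1)^d}{\int Z^{2\eta}}=e^{\eta\Phi(F)}\le e^{2\eta R}.$$
As $8R\ge2/\eta$, Jensen's inequality yields $\mathbb E\,e^{F/(8R)}\le e^{1/2}$. Convexity gives $|z-\hat z|\le w\max\{1,F(\theta)\}$. Therefore
$$\mathbb E\,e^{|z-\hat z|/W}\le\mathbb E\,e^{(1+F)/(8R)}\le e^{5/8}<2 .$$

*Anti-concentration.* Let $\theta_0=\hat\theta$, and let $\theta_1$ attain the maximum that defines $w$. Put $\varepsilon=\eta/(200d)$ and $\psi_j(\cdot)=(1-\varepsilon)(\cdot)+\varepsilon\theta_j$ for $j=0,1$. Then $\psi_j(\Theta_u)\subseteq\Theta_{\psi_j(u)}$ and $F(\psi_j\theta)\le F(\theta)+\varepsilon$. A change of variables gives
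$$Y(u):=\log\frac{Z(\psi_ju)}{Z(u)}\ge d\log(1-\varepsilon)-\frac\varepsilon2\ge-2d\varepsilon .$$

The marginal density of $u$ is proportional to $Z^{2\eta}$, so $\mathbb E\,e^{2\eta Y}\le(1-\varepsilon)^{-d}\le e^{2d\varepsilon}$. Thus $\mathbb EY\le d\varepsilon/\eta$. Markov's inequality for $Y+2d\varepsilon\ge0$ gives
$$\Pr[Y>0.1]\le20d\varepsilon/\eta=0.1 .$$
At points of the support where $Y\le0.1$,
$$(1-\varepsilon)^{2d}\rho_F(\psi_ju,\psi_j\theta)\ge e^{-4d\varepsilon-0.1}\rho_F(u,\theta)\ge0.89\,\rho_F(u,\theta).$$
Applying $\psi_j$ to both coordinates, we obtain $\Pr[\psi_jE]\ge0.89(\Pr[E]-0.1)$ for every measurable $E$.

Take $E=\{|z-a|<\varepsilon w/2\}$. On $\psi_0E$ and $\psi_1E$, the values of $z$ lie in intervals of radius less than $\varepsilon w/2$ whose centers are $\varepsilon w$ apart. The two sets are disjoint, so one has probability at most $1/2$. Hence $\Pr[E]\le0.1+0.5/0.89<2/3$. Finally, $\varepsilon w/2=W/J$. ∎

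**Lemma A.3 (Gain from the rate $1/2$).** In the setting of Lemma A.2, fix a label $y$ and $\kappa\in(0,1]$. Let $\bar s=\min\{s_y(z),\kappa\}$ and $b=(\mathbb E\sqrt{\bar s})^2$, and suppose that $b\le\kappa/2$. Then
$$\mathbb E\bar s-b\ge\frac{\min\{W,1\}^2}{301J^2}\,\mathbb E\bar s .$$
If $W>1/10$, the right side is at least $3\gamma\,\mathbb E\bar s$.

*Proof.* Let $\delta=\min\{W,1\}/J$, and define $a$ by $s_y(a)=b\le1/2$. Within distance one of $a$ we have $s_y\le3/4$, so $|(\log s_y)'|\ge1/4$ there.

By monotonicity, $|z-a|\ge\delta$ implies $s_y(z)/b\notin(e^{-\delta/4},e^{\delta/4})$. Since $\kappa\ge2b$, the same holds for $\bar s/b$, and then $|\sqrt{\bar s}-\sqrt b|\ge\delta\sqrt b/10$. Lemma A.2 now gives
$$\mathbb E\bar s-b=\operatorname{Var}\sqrt{\bar s}\ge b\delta^2/300 .$$
It follows that $\mathbb E\bar s\le(1+300/\delta^2)(\mathbb E\bar s-b)\le301\delta^{-2}(\mathbb E\bar s-b)$. ∎

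## Appendix B: Proof of Theorem 4.1

### B.1 Preliminaries

We have $1/\eta\le2\log T$, $R=O(\mathcal L^2)$ and $J=O(\mathcal L^4)$. For large $C_0$, Assumption 1 therefore gives $P\ge\gamma^{-4}$. Since $\eta\ge e^2\gamma$, we obtain
$$P\ge\gamma^{-2},\qquad T^\eta\le\sqrt P,\qquad e^2/\sqrt P\le\gamma\eta .\tag{2}$$

Both $\lambda$ and $D$ are $1$-Lipschitz, and $1/p\le T$. So $F$ is always convex and $2T^2$-Lipschitz, and $\|v\|\le2T^2$. The vector $v$ and each entry of $\mathcal C$ take $O(\mathcal L)$ bits. The state thus takes $O(m\mathcal L)=O(P^2\mathcal L^3)$ bits, which is at most $P^3=M$ for large $C_0$.

Define the progress of the potential by
$$\Gamma(f)=\Phi(F+f)-\Phi(F)=-\frac1\eta\log\mathbb E\Big[\big(\mathbb E[e^{-f/2}\mid u]\big)^{2\eta}\Big].\tag{3}$$
It is monotone in $f$, and adding a constant to $f$ adds that constant to $\Gamma(f)$. Since $2\eta\le1$, Jensen's inequality gives
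$$\Gamma(f)\ge-2\log\mathbb E\,e^{-f/2}.\tag{4}$$

### B.2 One Step Progress

**Lemma B.1.** In every round with $x\neq0$, and for either label $y$,
$$\mathbb E_\xi\Gamma(f)\ge-\log q(y)+\frac{p}{4P^2}-\frac3T .$$

*Proof.* Step 5 ensures $p^*\le p\le2p^*+1/T$. It is therefore enough to show
$$\mathbb E_\xi\Gamma(f)\ge-\log q(y)+\frac{p^*}{2P^2}-\frac2T .\tag{5}$$

**Case 1: ordinary round.** Let $y'$ be a label with the smaller value of $b_y$, and write $b=b_{y'}$. Since $b_y\le\mathbb Es_y$ and $s_++s_-=1$, we have $b\le1/2$. Lemma A.3 with $\kappa=1$ gives
$$\Delta\ge1-b_+-b_-\ge\mathbb Es_{y'}-b\ge\frac{\min\{W,1\}^2}{301J^2}\,\mathbb Es_{y'}>0.\tag{6}$$
By the choice of $q$, both labels satisfy $-\log b_y=-\log q(y)+\Delta$.

If $p^*=1$, then $f=\ell_y$ and $\Delta\ge P^{-2}$, so (4) implies (5). This covers every ordinary round with $W>1/10$. Indeed, in such a round $\mathbb Es_{y'}>\gamma/P$, and (6) and (2) give $\Delta\ge3\gamma^2/P\ge P^{-2}$.

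It remains to treat $W\le1/10$ with $p^*=P^2\Delta$. Put $\zeta=z-\hat z$. By Lemma A.2, $\mathbb E|\zeta|\le W\log2$. Since $\log s_y$ is $1$-Lipschitz, Jensen's inequality gives, for both labels,
$$b_y\ge s_y(\hat z)e^{-\mathbb E|\zeta|}\ge s_y(\hat z)/2 .$$
In particular $\ell_y''(\hat z)=s_+(\hat z)s_-(\hat z)\le2b$. Using $|\ell_y'''|\le\ell_y''$, we obtain
$$D\le b\zeta^2e^{|\zeta|},\qquad D\le|\zeta|,\qquad\sqrt{s_y(z)}\le\sqrt{2b_y}\,e^{|\zeta|/2}.\tag{7}$$

Next, $\mathbb E_\xi e^{-\xi D/(2p)}\le\min\{1,\ 1-D/2+D^2/(8p)\}$. With $\chi=\min\{D/2,\ D^2/(8p)\}$, and using $e^\chi\le1+\chi e^\chi$,
$$\mathbb E_\xi e^{-f/2}\le\sqrt{s_y(z)}\,e^\chi\le\sqrt{s_y(z)}\Big(1+\frac{D^2}{8p}e^{D/2}\Big).$$
The inequality $r^4e^{0.3r}\le20e^r$ for $r\ge0$ and Lemma A.2 give $\mathbb E[\zeta^4e^{3|\zeta|}]\le40W^4$. Together with (7), this yields
$$\mathbb E_\xi\mathbb E\,e^{-f/2}\le\sqrt{b_y}\,\big(1+8b^2W^4/p\big).$$
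By (4) and Jensen's inequality in $\xi$,
$$\mathbb E_\xi\Gamma(f)\ge-\log q(y)+\Delta-16b^2W^4/p .$$

The last term is the variance cost of the information loss. By (6) and $\mathbb Es_{y'}\ge b$, we have $bW^2\le301J^2\Delta\le\Delta/(300\gamma)$. Since $p\ge P^2\Delta$ and $P\gamma\ge1$, the cost is at most $\Delta/2$. The remaining $\Delta/2$ equals $p^*/(2P^2)$, which proves (5).

For the lopsided cases, write $s=s_{y^\circ}(z)$, $\bar s=\min\{s,\kappa\}$ and $q^\circ=q(y^\circ)$. Let $\mu=\mathbb E\bar s=\kappa/P$, and note that $\mu\le\gamma/4$.

**Case 2: lopsided round, $y\ne y^\circ$.** Here $f=\xi\ell_y/p$, with $\ell_y=-\log(1-s)\ge\bar s$ and $p\ge\kappa/\gamma$. By (4),
$$\mathbb E_\xi\Gamma(f)\ge-2p\log\mathbb E\,e^{-\bar s/(2p)}\ge2p\,\mathbb E\big[1-e^{-\bar s/(2p)}\big]\ge\Big(1-\frac\kappa{4p}\Big)\mu\ge\Big(1-\frac\gamma4\Big)\mu .$$
The learner's loss is
$$-\log(1-q^\circ)\le q^\circ+(q^\circ)^2\le\Big(1-\frac{3\gamma}4\Big)\mu+\frac2T .$$
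Finally, $\gamma\mu/2=\gamma^2p^*/(2P)\ge p^*/(2P^2)$, which proves (5).

**Case 3: lopsided round, $y=y^\circ$.** Here $f=\ell_y$, and we use (3) in place of (4). Let $b=(\mathbb E\sqrt{\bar s})^2\le\mu\le\kappa/2$. Lemma A.3 gives
$$b\le(1-3\gamma)\mu\le(1-2\gamma)q^\circ .$$

Call $u$ *bad* if $s>\kappa$ somewhere on $\Theta_u$. The value $z$ varies by at most $2$ on $\Theta_u$, so a bad $u$ has $\bar s\ge e^{-2}\kappa$ on all of $\Theta_u$. Hence $\Pr[u\text{ is bad}]\le e^2\mu/\kappa=e^2/P$. For every other $u$, we have $s=\bar s$ on $\Theta_u$.

Using $s\le1$, Jensen's inequality, $q^\circ\ge1/T$ and (2),
$$\mathbb E\Big[\big(\mathbb E[\sqrt s\mid u]\big)^{2\eta}\Big]\le b^\eta+\frac{e^2}P\le(q^\circ)^\eta\Big(1-2\gamma\eta+\frac{e^2T^\eta}P\Big)\le(q^\circ)^\eta(1-\gamma\eta).$$
By (3), $\Gamma(f)\ge-\log q^\circ+\gamma$. Since $\gamma\ge1/(2P^2)$, this proves (5). ∎

### B.3 Regret Bound

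Rounding the features changes the total loss of any comparator by at most one. We therefore work with the rounded sequence. We omit its rounds with $x_t=0$, which contribute no regret.

Let $\theta^*$ be a best comparator, and let $Q$ be given by Lemma A.1 with $\delta=1/T$. Neither depends on the learner's randomness.

The resets divide the run into at most $1+\sum_t\xi_t/m$ epochs. In each round, rounding $v$ changes $F$ by at most $1/T$ on $\Theta$. Telescoping $\Phi$ within each epoch and applying Lemma A.1 gives
$$\sum_t\Gamma_t(f_t)\le\sum_t\mathbb E_Qf_t+2+R\Big(1+\frac1m\sum_t\xi_t\Big).$$

Now take expectations over the whole run. Given the past, $f_t(\theta)$ has mean $\ell_{y_t}(\langle x_t,\theta\rangle)$ and $\xi_t$ has mean $p_t$. Replacing $Q$ by $\theta^*$ costs at most $1/(2T)$ per round. Lemma B.1 then yields
$$\mathbb E\sum_t-\log q_t(y_t)-\sum_t\ell_{y_t}(\langle x_t,\theta^*\rangle)\le R+\frac{11}2+\Big(\frac Rm-\frac1{4P^2}\Big)\mathbb E\sum_tp_t .$$
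The last term is nonpositive because $m\ge4P^2R$. The regret on the original sequence is thus at most $R+7$ in expectation. Substituting $1/\eta=\max\{2,\ 6\log T/\log M\}$ completes the proof. ∎

## Appendix C: Proof of Theorem 4.3

We draw sequences at random, independently of the learner. By conditioning on its randomness, we may assume that the learner is deterministic. We prove lower bounds of order $d\log T$, $d\log B$ and $d\log B\log T/\log M$. The largest of the three is at least a third of their sum.

### C.1 Nested Discs

Fix $N\ge4$, let $\alpha=N^{-2}$, and let $e_1,\dots,e_N$ be equally spaced unit vectors in $\mathbb R^2$. For $i\ne j$ we have $\langle e_i,e_j\rangle\le\cos(2\pi/N)\le1-8\alpha$.

Consider a disc inside the unit disc, with center $o$ and radius $r$. Its *features* are
$$x^{(i)}=\tfrac12\big(e_i,\ -\langle e_i,o\rangle-r(1-4\alpha)\big)\in\mathbb R^3,\qquad i=1,\dots,N .$$
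They have norm at most one. The *$j$-th child* of the disc has center $o+r(1-\alpha)e_j$ and radius $r\alpha$, and it lies inside the disc. Every point $\omega$ of this child satisfies
$$\langle e_j,\omega-o\rangle\ge r(1-2\alpha),\qquad\langle e_i,\omega-o\rangle\le r(1-7\alpha)\quad(i\ne j).$$
Consequently,
$$\langle x^{(j)},(\omega,1)\rangle\ge r\alpha,\qquad\langle x^{(i)},(\omega,1)\rangle\le-r\alpha\quad(i\ne j).\tag{8}$$

A *phase* selects an index $j$ and presents features of the current disc. It labels $x^{(j)}$ by $+1$ and all other features by $-1$. The $j$-th child then becomes the current disc.

Take $\lfloor d/3\rfloor$ disjoint blocks of three coordinates. In each block, start from the unit disc and run $k=\lfloor\log B/(6\log N)\rfloor$ phases. This gives $G=\lfloor d/3\rfloor k$ phases in all. Any rounds left over repeat the last example.

**Lemma C.1.** Under Assumption 2, suppose that $B^{1/6}\ge\max\{N,\log T\}$. Then
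$$\frac{d\log B}{60\log N}\le G\le\frac{\sqrt T}2,$$
and on every such sequence of length $T$, some $\theta\in\Theta$ has total loss at most one.

*Proof.* We have $k\ge1$, so $k\ge\log B/(12\log N)$. Also $\lfloor d/3\rfloor\ge d/5$. This gives the lower bound on $G$. The upper bound follows from $G\le d\log B$ and Assumption 2.

In each block, choose $\omega$ in the final disc and set that block of $\theta$ to $(B/\sqrt d)(\omega,1)$. Set unused coordinates to zero. Then $\|\theta\|\le B$. By (8) and $B\ge d$, every example satisfies
$$y\langle x,\theta\rangle\ge\frac B{\sqrt d}N^{-2k}\ge B^{1/2-1/3}\ge\log T .$$
Each loss is therefore at most $1/T$. ∎

### C.2 Loss in One Phase

Take $N=12M$, and index the directions by pairs $(i,a)\in[6M]\times\{0,1\}$. A phase has even length $n$. Draw independently and uniformly a string $\beta\in\{0,1\}^{6M}$, indices $I_1,\dots,I_n\in[6M]$, and a time $\tau\in[n]$.

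- In round $t\ne\tau$, present direction $(I_t,\beta_{I_t})$ with label $-1$.
- In round $\tau$, present direction $j=(I_\tau,1-\beta_{I_\tau})$ with label $+1$.

The direction $j$ never appears with label $-1$, so this is a valid phase.

**Lemma C.2.** Conditionally on all earlier phases, every $M$-bit learner has expected loss at least $\frac18\log n$ in this phase.

*Proof.* Let $S_t$ be the state that the learner would reach after the negative examples $(I_1,\beta_{I_1}),\dots,(I_{t-1},\beta_{I_{t-1}})$. On the event $\tau\ge t$, this is its actual state at the start of round $t$. The pair $(S_t,\beta)$ is independent of $(I_t,\tau)$.

Write $\mathrm I(\cdot\,;\cdot)$ for mutual information. The bits of $\beta$ are independent, so
$$\frac1{6M}\sum_i\mathrm I(\beta_i;S_t)\le\frac{\mathrm I(\beta;S_t)}{6M}\le\frac{\log2}6 .$$
Let $U$ be an independent fair bit. The left side is the Kullback–Leibler divergence of the law of $(S_t,I_t,\beta_{I_t})$ from that of $(S_t,I_t,U)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{(\log2)/12}<1/4$. The same holds with the last bit flipped. So $(S_t,I_t,\beta_{I_t})$ and $(S_t,I_t,1-\beta_{I_t})$ are within total variation distance $1/2$.

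Let $g_t^-$ and $g_t^+$ be the probabilities that the learner, in state $S_t$, assigns to label $+1$ on directions $(I_t,\beta_{I_t})$ and $(I_t,1-\beta_{I_t})$ respectively. The total variation bound gives
$$\Pr[g_t^-\ge n^{-1/2}]+\Pr[g_t^+<n^{-1/2}]\ge\tfrac12 .$$

For $t\le n/2$, we have $\Pr[\tau>t]\ge1/2$ and $\Pr[\tau=t]=1/n$. Since $-\log(1-g)\ge g$ and $\sqrt n\ge\log n$, the expected loss in round $t$ is at least
$$\frac1{2\sqrt n}\Pr[g_t^-\ge n^{-1/2}]+\frac{\log n}{2n}\Pr[g_t^+<n^{-1/2}]\ge\frac{\log n}{4n}.$$
Sum over $t\le n/2$. The losses in the other rounds are nonnegative. ∎

### C.3 Combining the Bounds

The first two terms hold without any memory limit, and bounds of this kind are known (Foster et al., 2018; Shamir, 2020). We include short proofs.

**The term $d\log T$.** Draw $\pi_1,\dots,\pi_d$ independently and uniformly from $[1/3,2/3]$. Present the $i$-th basis vector $n=\lfloor T/d\rfloor\ge\sqrt T$ times, with independent labels equal to $+1$ with probability $\pi_i$. Fill the remaining rounds with $x=0$ and fair labels. The vector of logits of the $\pi_i$ has norm at most $\sqrt d\le B$.

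The learner's expected loss is at least the entropy of the labels. The expected loss of this comparator is their conditional entropy given $\pi$. The expected regret is therefore at least the mutual information between $\pi$ and the labels.

The empirical frequency estimates $\pi_i$ with mean squared error at most $1/(4n)$. By the Gaussian maximum-entropy bound, the mutual information is at least
$$d\Big(\log\frac13-\frac12\log\frac{2\pi e}{4n}\Big)=\Omega(d\log T),$$
where the last step uses that $C_0$ is large.

**The term $d\log B$.** If $B<T$, the previous bound suffices. Otherwise take $N=4$, and note that Lemma C.1 applies because $T$ is large. Each phase is a single round. It draws $j$ uniformly from $\{1,2\}$ and presents $x^{(1)}$. The label is a fresh fair coin, so the expected regret is at least $G\log2-1=\Omega(d\log B)$.

**The memory term.** Take $N=12M$. If $B<N^6$, then $\log B/\log M=O(1)$, and the bound $\Omega(d\log T)$ suffices.

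Otherwise $B^{1/6}\ge N\ge\log T$, so Lemma C.1 applies. Use the phases of Section C.2 with $n=2\lfloor T/(2G)\rfloor\ge\sqrt T$. By Lemmas C.1 and C.2, the expected regret is at least
$$\frac{G\log T}{16}-1=\Omega\Big(\frac{d\log B\log T}{\log M}\Big).$$
This proves Theorem 4.3. ∎
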